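# Density estimation for associated sampling with ties: exact minimax constants near rank filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the pairs of a stationary sequence put mass on the diagonal, the variance of the kernel density estimator is multiplied by the conditional arithmetic mean of the multiplicity of an observation. We determine how much of this loss can be avoided. For finitely dependent sequences with bounded off-diagonal pair densities and a locally positive density, we construct an estimator with the same centering whose variance involves the harmonic mean instead. This requires the harmonic mean to be $\gamma$-Hölder and the bandwidth to satisfy $nh^{2\gamma+1}\to0$, a restriction that is sharp. We then find the exact local minimax constant, for integrated squared error on an interval and a Sobolev ball of integer order $\beta$, among finitely dependent associated sequences near any max–min filter of independent variables with smooth, bounded, positive densities. As the Hölder radius tends to infinity, it is Pinsker's constant with the harmonic mean if $\gamma>\beta$, and with the arithmetic mean if $\gamma\le\beta$. Linear estimators cannot improve on the latter constant even when the copula is known, and their efficiency can be arbitrarily small.

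## 1 Introduction

For weakly dependent data whose pairs have joint densities, the kernel estimator of a density $f$ usually has the same asymptotic variance $f(x)\int K^2/(nh)$ as for independent data. Under association, consistency was studied by Bagai and Prakasa Rao [1] and asymptotic normality by Roussas [14]. Oliveira [11] observed that joint densities already fail to exist for the moving minima of an independent sequence, which repeat their values. He allowed the pairs to charge the diagonal and found that $f(x)$ must then be replaced by a larger diagonal density $g_2(x,x)$. Sköld and Roberts [16] found a similar inflation for Metropolis–Hastings output. These results describe one estimator. They leave open whether the extra variance reflects a loss of information or a defect of that estimator.

We show that both cases occur, and we locate the boundary between them. Let $L_0$ be the number of times the value $X_0$ appears in the sequence. For finitely dependent sequences, Oliveira's function is $g(x)=f(x)\,\mathbb E(L_0\mid X_0=x)$. Section 3 gives an estimator for which it is replaced by $v(x)=f(x)/\mathbb E(L_0^{-1}\mid X_0=x)$, provided $v/f$ is smooth enough for the bandwidth in use. Section 4 shows that this proviso cannot be removed. The main result, Theorem 5.3, gives exact minimax constants near moving minima, moving medians and all other rank filters with smooth, bounded, positive input densities. If the copula is known, or if the harmonic mean multiplicity is only known to be smoother than $f$, the constant is governed by $v$. If that mean ranges over large Hölder balls of order at most that of $f$, it is governed by $g$, and Oliveira's variance cannot be improved. All sequences used in the lower bounds are associated and satisfy his assumptions (D) and (A).

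Several ingredients come from earlier work. The gain from counting repeated observations once is classical in survey sampling, see Basu [2]. For Metropolis–Hastings averages, Douc and Robert [4] and Iliopoulos and Malefaki [9] replace multiplicities by estimates of their conditional means, using the known target and proposal. We use the same idea without such knowledge, treating the mean multiplicity as a Radon–Nikodym derivative of mean measures, as in Jacob and Oliveira [10]. Saha and Ramdas [15] treat a different source of ties, namely atoms in independent data. The constant for white noise is due to Pinsker [13], its density version to Efromovich and Pinsker [5], and its local form to Golubev [8]. In those models linear estimators are asymptotically minimax. Our passage from information bounds to the constant follows the van Trees method of Belitser and Levit [3]. What is new, to our knowledge, is the pair of information bounds for tied data and the threshold between them. The main construction, Lemma 4.3, perturbs each value in proportion to its multiplicity while preserving association.

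## 2 Notation, assumptions and preliminaries

Let $X_j$, $j\in\mathbb Z$, be strictly stationary, with distribution function $F$ and density $f$. We observe $X_1,\dots,X_n$, estimate $f$ on $J=[0,1]$, and impose smoothness on $J'=[-1,2]$. A *kernel* is a bounded, compactly supported function $K$ with integral one, not necessarily nonnegative. Bandwidths $h=h_n$ always satisfy $h\to0$ and $nh\to\infty$. We put $K_h(t)=K(t/h)/h$ and
$$\widehat f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j).$$
The following assumption involves an integer $r$ and a constant $B$.

**(M)**

- The sequence is $r$-dependent.
- For every $j$, the restriction of the law of $(X_0,X_j)$ to the complement of the diagonal has a density bounded by $B$.
- For every $j$, the measure $\mathbb P(X_0=X_j,\ X_0\in dx)$ has a continuous density bounded by $B$.
- $f\ge1/B$ on $J'$.

Variables more than $r$ steps apart are almost surely different, so the multiplicity $L_j=\#\{i\in\mathbb Z:X_i=X_j\}$ is at most $r+1$. Define
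$$g(x)=f(x)\,\mathbb E(L_0\mid X_0=x),\qquad \lambda(x)=f(x)\,\mathbb E(L_0^{-1}\mid X_0=x),\qquad \mu=\frac f\lambda,\qquad v=\frac{f^2}\lambda .$$
Assumption **(M)** implies (D) and (A) of [11], with $g_2(x,x)=g(x)$. The function $\lambda$ is the intensity of the distinct values, and $\mu$ is the conditional harmonic mean of $L_0$. Its version on the quantile scale, $\nu=\mu\circ F^{-1}$, depends only on the copula, that is, on the law of $(F(X_j))_{j\in\mathbb Z}$. The inequalities of Jensen and Kantorovich give
$$1\le \frac gv\le\frac{(r+2)^2}{4(r+1)},\tag{1}$$
with equality on the left only where the conditional law of $L_0$ is degenerate.

For $\gamma>0$ and $k=\lceil\gamma\rceil-1$, let $\|u\|_{C^\gamma}$ be the sum of the supremum norms of $u,\dots,u^{(k)}$ and the Hölder constant of order $\gamma-k$ of $u^{(k)}$. It is computed on $J'$, or on $F(J')$ in the case of $\nu$.

**LEMMA 2.1.** *Assume **(M)**. Let $|u|\le1$, with $u$ vanishing outside an interval of length $b\ge1/n$. Then*
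$$\operatorname{Var}\sum_{j=1}^nu(X_j)=n\int u^2g+O(nb^2),\qquad \operatorname{Var}\sum_{j=1}^n\frac{u(X_j)}{L_j}=n\int u^2\lambda+O(nb^2),$$
*with constants depending only on $r$ and $B$.*

*Proof.* Let $W_j$ be the general term of either sum. These variables are $3r$-dependent and their covariances are $O(b)$. The variance is therefore $n\sum_{|j|\le3r}\operatorname{Cov}(W_0,W_j)+O(b)$. Since $W_j=W_0$ when $X_j=X_0$, assumption **(M)** gives
$$\operatorname{Cov}(W_0,W_j)=\mathbb E(W_0^2;X_j=X_0)+O(b^2).$$
The main terms add up to $\mathbb E(W_0^2L_0)$, which is the stated integral. □

In particular,
$$nh\operatorname{Var}\widehat f_n(x)=\int K^2(t)\,g(x-ht)\,dt+O(h).\tag{2}$$

The lower bounds will be local, around sequences of the following kind, which we call *rank filters*. For $d=1$ they are the stack filters of Wendt, Coyle and Gallagher [17].

**(F)**

- The *inputs* $Z_s$, $s=(i,a)\in\mathbb Z\times\{1,\dots,d\}$, are independent, and $Z_{i,a}$ has a bounded, positive, $C^\infty$ density $p_a$.
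- For some $m\ge1$ and some nonempty family $\mathcal A$ of nonempty subsets of $\{0,\dots,m\}\times\{1,\dots,d\}$,
$$X_j=\max_{A\in\mathcal A}\ \min_{(i,a)\in A}Z_{j+i,a}.\tag{3}$$

Nondecreasing functions of independent variables are associated (Esary, Proschan and Walkup [6]), so rank filters are associated.

Call $s\ne t$ *neighbours*, written $s\sim t$, if their time coordinates differ by at most $m$. Put $M_s=\#\{j:X_j=Z_s\}\le m+1$. Whenever the inputs in (3) are stationary and almost surely distinct, grouping the outputs according to the input they copy gives
$$\big(\lambda(x),f(x),g(x)\big)\,dx=\sum_{a=1}^d\mathbb E\Big[\big(\mathbf 1_{\{M_{0,a}>0\}},\,M_{0,a},\,M_{0,a}^2\big);\ Z_{0,a}\in dx\Big].\tag{4}$$
Given $Z_s=x$, whether $X_j=Z_s$ depends only on which neighbours of $s$ exceed $x$. Under **(F)**, the three functions in (4) and the diagonal densities are therefore sums of terms $p_a$ times a polynomial in the input distribution functions, and so they are smooth.

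Moreover, $f>0$ everywhere. Indeed, take a minimal $A\in\mathcal A$ and $s\in A$. Then $X_0=Z_s$ whenever the other inputs of $A$ lie above $Z_s$ and the rest of the window lies below it.

For Oliveira's example $X_j=\min(Z_j,\dots,Z_{j+m})$, with input density $p$ and $q=\mathbb P(Z_0>x)$, formula (4) gives
$$f=(m+1)pq^m,\qquad\lambda=\big(1+m(1-q)\big)pq^m,\qquad g=pq^m\sum_{i,j=0}^mq^{|i-j|}.$$
For $\lambda$, note that the windows selecting a given input are consecutive, and subtract the expected number of adjacent pairs of them from their expected number. Here $g>v$ everywhere. If $m\to\infty$ with $F(x)=1-e^{-t}$ fixed, then
$$\frac gv\longrightarrow\frac{2(1+t)(t-1+e^{-t})}{t^2}.$$
This limit is about $1.36$ at the median and tends to $2$ in the upper tail.

The right side of (1) is also sharp. Take $X_j=\min(Y_j,W_j,\dots,W_{j+m})$, where $Y_j$ has survival function $S(x)=(1+e^{x-t})^{-1}$ and $W_j$ has survival function $S^{1/(m+1)}$. Given $X_0=x$, the minimum is $Y_0$ with probability $1/2$, and then $L_0=1$. Otherwise, $L_0=m+1$ with probability at least $S(x)^{m+1}$. Thus, uniformly on $J$,
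$$\frac gv\longrightarrow\frac{(m+2)^2}{4(m+1)}\qquad\text{as }t\to\infty.\tag{5}$$

## 3 Convergence of a reweighted estimator

Let $\xi_n$ be the empirical measure of the sample, and let $\eta_n$ give mass $1/n$ to each distinct sample value. Fix $\gamma>0$, and put $b=n^{-1/(2\gamma+1)}$ and $k=\lceil\gamma\rceil-1$. For $x\in J$ let
$$U(y)=(1,t,\dots,t^k)^\top\mathbf 1_{\{|t|\le1\}},\qquad t=\frac{y-x}{b},$$
and define
$$\widehat\Sigma=\frac1b\int UU^\top d\eta_n,\qquad \widehat a=\widehat\Sigma^{-1}\,\frac1b\int U\,d\xi_n,$$
with $\widehat a=0$ if $\widehat\Sigma$ is singular. Thus $\widehat a^\top U$ is the least squares polynomial fitted to the multiplicities of the distinct values near $x$. Let $\widehat\mu_x$ be this function with its values truncated to $[1,r+1]$. Our estimator is
$$\widetilde f_n(x)=\int K_h(x-y)\,\widehat\mu_x(y)\,\eta_n(dy).$$
We compare it with
$$f_n^*(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)\frac{\mu(X_j)}{L_j}.$$
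Since $\mu\lambda=f$ and $\mu^2\lambda=v$, Lemma 2.1 gives
$$\mathbb Ef_n^*(x)=\mathbb E\widehat f_n(x),\qquad nh\operatorname{Var}f_n^*(x)=\int K^2(t)\,v(x-ht)\,dt+O(h).\tag{6}$$

**THEOREM 3.1.** *Assume **(M)**, $\|\mu\|_{C^\gamma}\le R$ and $nh^{2\gamma+1}\to0$. Then*
$$nh\,\mathbb E\big(\widetilde f_n(x)-f_n^*(x)\big)^2\longrightarrow0,$$
*uniformly in $x\in J$ and over all laws with the same $r$, $B$ and $R$. For each such law and each $x\in J$, the variable $\sqrt{nh}\,\big(\widetilde f_n(x)-\mathbb E\widehat f_n(x)\big)$ is asymptotically normal with mean zero and variance $v(x)\int K^2$.*

*Proof.* The bandwidth condition means that $h/b\to0$. Put
$$D=\sup_{|y-x|\le b}|\widehat\mu_x(y)-\mu(y)|\le r,\qquad S=\frac1n\sum_{j=1}^n|K_h(x-X_j)|.$$
The multiplicity of $X_j$ within the sample equals $L_j$ for all but at most $2r$ indices. Hence, for large $n$,
$$|\widetilde f_n(x)-f_n^*(x)|\le DS+O\big((nh)^{-1}\big).$$
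We have $\mathbb ES=O(1)$. Splitting $S$ into $r+1$ sums of independent terms gives $\mathbb E(S-\mathbb ES)^4=O((nh)^{-2})$. Also
$$D^2S^2\le2(\mathbb ES)^2D^2+D^4+(S-\mathbb ES)^4.$$
By Lemma 3.2 below, the mean square difference is $O\big((nb)^{-1}+(nh)^{-2}\big)$, which proves the first assertion.

The variable $\sqrt{nh}\,(f_n^*(x)-\mathbb Ef_n^*(x))$ is a row sum of a centered $3r$-dependent array. Its terms tend to zero uniformly and the sum of their variances is bounded. By (6) and the continuity of $v=f\mu$, its variance tends to $v(x)\int K^2$. These conditions imply asymptotic normality (Orey [12]). □

**LEMMA 3.2.** *In the setting of Theorem 3.1, $\mathbb ED^2=O((nb)^{-1})$ uniformly.*

*Proof.* Let $u$ be bounded and vanish outside $[x-b,x+b]$. By Lemma 2.1 and the remark on the $2r$ exceptional indices, $b^{-1}\int u\,d\xi_n$ and $b^{-1}\int u\,d\eta_n$ estimate $b^{-1}\int uf$ and $b^{-1}\int u\lambda$ with mean square error $O(\|u\|_\infty^2/(nb))$.

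Since $\lambda\ge1/(B(r+1))$ on $J'$, the smallest eigenvalue of $b^{-1}\int UU^\top\lambda$ is bounded away from zero. By Chebyshev's inequality, $\widehat\Sigma^{-1}$ exists and is bounded outside an event of probability $O((nb)^{-1})$. On that exceptional event we use $D\le r$.

Let $a^\top U$ be the Taylor polynomial of $\mu$ at $x$. Outside the exceptional event,
$$\widehat a-a=\widehat\Sigma^{-1}\Big(\frac1b\int U\,d\xi_n-\frac1b\int UU^\top a\,d\eta_n\Big).$$
The vector in parentheses estimates $b^{-1}\int U(\mu-U^\top a)\lambda=O(b^\gamma)$ with mean square error $O((nb)^{-1})$. Truncation cannot increase the error, so $D=O(|\widehat a-a|+b^\gamma)$. Finally, $b^{2\gamma}=(nb)^{-1}$. □

## 4 Information bounds

Fix a law $\mathbb P_0$ satisfying **(F)**, and give its functions the subscript $0$. Put $r=3m$ and fix
$$B\ge\max\Big\{1+4d^2(m+1)^2\max_a\|p_a\|_\infty^2,\ \ 2/\min_{J'}f_0\Big\}.$$
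For $\alpha>0$, let $\mathcal N_\alpha$ be the set of laws of *associated* sequences that satisfy **(M)** and, almost everywhere on $J'$,
$$|F-F_0|+|f-f_0|+|\lambda-\lambda_0|+|g-g_0|\le\alpha.$$
We construct two parametric families in $\mathcal N_\alpha$. Their properties are established in three lemmas, which are applied at the end of this section and in the next.

Divide the line into the *cells* $I_0=(-\infty,0)$, $I_c=[(c-1)/N,c/N)$ for $1\le c\le N$, and $I_{N+1}=[1,\infty)$. Let $C_s$ be the index of the cell containing $Z_s$, and let $p_{a,c}$ be $p_a$ conditioned on $I_c$.

Call $s$ *isolated* if $C_t\ne C_s$ for all $t\sim s$. Put $\ell_s=M_s$ if $s$ is isolated, and $\ell_s=0$ otherwise. Call $s$ *hidden* if it is isolated and $M_s=0$. Both notions, and the number $\ell_s$, are determined by the signs of $C_t-C_s$, $t\sim s$. For $1\le c\le N$, define
$$g_c=N\sum_a\mathbb E(\ell_{0,a}^2;\,C_{0,a}=c),\qquad \lambda_c=N\sum_a\mathbb P\big((0,a)\text{ is not hidden},\ C_{0,a}=c\big).$$
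Given $Z_s=x\in I_c$, the input $s$ is isolated with probability $1-O(1/N)$. By (4), as $N\to\infty$,
$$g_c-g_0(x)\to0,\qquad\lambda_c-\lambda_0(x)\to0,\qquad p_{a,c}(x)/N\to1,\tag{7}$$
uniformly in $1\le c\le N$ and $x\in I_c$.

Fix $N$ and a compact subset $J_N$ of the union of the interiors of $I_1,\dots,I_N$. A *perturbation* is a sequence, indexed by $n$, of finite sums $\psi=\sum_i\theta_i\varphi_i$, with $\theta$ ranging over a box $\Theta_n\ni0$, such that:

- each $\varphi_i$ is $C^\infty$, has integral zero, and is supported in an interval contained in $J_N$ of length at most $w_n$, where $w_n\to0$;
- $\sup_{\theta\in\Theta_n}\|\psi\|_\infty\to0$.

The primitive $\Psi(x)=\int_{-\infty}^x\psi$ then vanishes outside $J_N$ and tends to zero uniformly.

Both families keep formula (3) and the law of $C=(C_s)$. Given $C$, the inputs are independent, and $Z_s$ has a density $q_s$ on its cell, with $q_s/p_{a,C_s}\to1$ uniformly as $n\to\infty$. Once this ratio is at most $2$, an input has density at most $2p_a$, and two distinct inputs have joint density at most $4p_a\otimes p_{a'}$. Every output equals one of $d(m+1)$ inputs, so the upper bounds required in **(M)** hold.

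We say that a family has *information at most $I$ about $\theta_i$* if the sample is a function of an observation whose likelihood is smooth in $\theta_i$, with bounded score and Fisher information at most $I$.

The next three lemmas share the following quantifiers. We are given $\alpha,\varepsilon>0$, and $N$ is large enough in terms of $\mathbb P_0$ and $\varepsilon$. For any perturbation, the conclusions hold for all large $n$, all $\theta\in\Theta_n$, all $i$, and all $x$ in the cell $I_c$ that carries $\varphi_i$.

**LEMMA 4.1.** *There is a family in $\mathcal N_\alpha$ with the copula of $\mathbb P_0$, marginal density $f_0+\psi$, and information at most $(1+\varepsilon)n\|\varphi_i\|_2^2/v_0(x)$ about $\theta_i$.*

*Proof.* The map $H=F_0^{-1}\circ(F_0+\Psi)$ is an increasing diffeomorphism that preserves each cell. Apply $H^{-1}$ to every input of $\mathbb P_0$. This applies $H^{-1}$ to every output, so the copula is unchanged and $f=f_0+\psi$. The input densities, the diagonal densities, $\lambda$ and $g$ all transform by $u\mapsto(u\circ H)H'$. As $H'\to1$ uniformly and $H$ is the identity outside $J$, the law belongs to $\mathcal N_\alpha$.

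Moving hidden inputs within their cells changes no comparison between neighbours, and so changes no output. The sample is therefore a function of finitely many $C_t$ and of the non-hidden inputs with times $1,\dots,n+m$. We take these as the observation.

The new input density is $(p_a/f_0)(H)\,f$. Its score for $\theta_i$ is $\varphi_i/f+O(|\Phi_i|)$, where $\Phi_i$ is the primitive of $\varphi_i$ and $\|\Phi_i\|_2\le w_n\|\varphi_i\|_2$. The law of $C$ does not depend on $\theta$, and given $C$ the scores are independent and centered. Hence the information is at most
$$(1+o(1))\,(n+m)\,\lambda_c\,\frac{\sup q_s}{N}\,\frac{\|\varphi_i\|_2^2}{\inf f_0^2},$$
with the extrema taken over $I_c$ and the inputs in it. Now use (7). □

**LEMMA 4.2.** *In the family of Lemma 4.1, let $S=\sum_{j=1}^na_j(X_j)$ with bounded measurable $a_j$. Put $\sigma_j=\int a_j\varphi_i$ and $\sigma=\sum_j\sigma_j=\partial\,\mathbb ES/\partial\theta_i$. Then*
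$$\operatorname{Var}S\ge\frac{\sigma^2g_0(x)}{(1+\varepsilon)\,n\|\varphi_i\|_2^2}.$$

*Proof.* For an isolated input in $I_c$, let $E_s=\{1\le j\le n:X_j=Z_s\}$, a set determined by $C$. For any other input let $E_s=\emptyset$. Condition on $C$ and on all inputs except the isolated ones in $I_c$. Then $S$ is a constant plus the independent terms $\sum_{j\in E_s}a_j(Z_s)$.

Since $\int\varphi_i=0$, the Cauchy–Schwarz inequality bounds the conditional variance of such a term from below by
$$\inf_{I_c}q_s\cdot\min_{t\in\mathbb R}\int_{I_c}\Big(\sum_{j\in E_s}a_j-t\Big)^2\ \ge\ \inf_{I_c}q_s\cdot\frac{Y_s^2}{\|\varphi_i\|_2^2},\qquad Y_s=\sum_{j\in E_s}\sigma_j.$$
Summing over the inputs with times $1,\dots,n+m$ and using stationarity, we get
$$\sum_s\mathbb E(\ell_sY_s)=\frac{\sigma g_c}N,\qquad\sum_s\mathbb E(\ell_s^2;\,C_s=c)=\frac{(n+m)g_c}N.$$
A second use of Cauchy–Schwarz gives $\sum_s\mathbb EY_s^2\ge\sigma^2g_c/(N(n+m))$. The result follows from (7). □

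To bring the information down to $1/g_0$, we perturb each input in proportion to its multiplicity. This operation is not monotone in the neighbouring inputs, so it might destroy association. We compensate with a smooth drift whose amplitude is only of the order of $\|\Psi\|_\infty$.

**LEMMA 4.3.** *There is a family in $\mathcal N_\alpha$ with marginal density $\bar f+\psi$ and information at most $(1+\varepsilon)n\|\varphi_i\|_2^2/g_0(x)$ about $\theta_i$. Here $\bar f$ does not depend on $\theta$, and $\bar f-f_0$ tends to zero uniformly, as does each of its derivatives. If $\|\psi\|_{C^\gamma}$ is bounded in $n$ and $\theta$, then so are $\|\mu\|_{C^\gamma}$ and $\|\nu\|_{C^\gamma}$.*

*Proof.* Choose a smooth $\chi\ge0$, equal to $1$ on $J_N$ and compactly supported in the union of the interiors of $I_1,\dots,I_N$. Put
$$\rho_s=\sum_{t\sim s}\operatorname{sgn}(C_t-C_s),\qquad \delta=\frac{(m+1)N}{\min_{1\le c\le N}g_c}\,\sup_{\theta\in\Theta_n}\|\Psi\|_\infty\longrightarrow0.$$
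When $C_s=c\in\{1,\dots,N\}$, define on $I_c$
$$q_s=p_{a,c}+\frac{N\ell_s}{g_c}\,\psi-\delta\rho_s\chi'.\tag{8}$$
On the two outer cells keep $q_s=p_{a,c}$. For large $n$ these are probability densities, positive on their cells. Let $G_s$ be the distribution function of $q_s$. Set $Z_s=G_s^{-1}(U_s)$, where the $U_s$ are independent uniform variables, independent of $C$. The outputs (3) are stationary and $3m$-dependent.

*Association.* The variable $Z_s$ increases with $U_s$. It also increases with $C_s$, because the cells are ordered. Now keep $C_s=c$ fixed and increase one $C_t$, $t\sim s$. If $I_c$ is an outer cell, or if $\operatorname{sgn}(C_t-C_s)$ does not change, then $G_s$ does not change. Otherwise $\rho_s$ increases by at least $1$, while $\ell_s$ changes by at most $m+1$. The increment of $G_s(z)$, $z\in I_c$, is then at most
$$\frac{(m+1)N}{g_c}|\Psi(z)|-\delta\chi(z)\le0,$$
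so $Z_s$ does not decrease. Thus the outputs are nondecreasing functions of the independent variables $C_s,U_s$, and they are associated.

*Densities.* Let $\Gamma$ be a function of the indicators $\mathbf 1_{\{Z_t\le Z_s\}}$, $t\sim s$, and let $\bar\Gamma$ be its multilinear extension. At $z\in I_c$, the measure $\mathbb E(\Gamma;Z_s\in dz)$ has density
$$\mathbb E\Big[\mathbf 1_{\{C_s=c\}}\,q_s(z)\,\bar\Gamma\big((G_t(z))_{t\sim s}\big)\Big].\tag{9}$$
On the outer cells this is the same as under $\mathbb P_0$, so let $1\le c\le N$. If $C_t\ne c$, then $G_t(z)$ is $0$ or $1$. If $C_t=c=C_s$, then $t$ is not isolated, so $\ell_t=0$. In neither case does $G_t(z)$ involve $\psi$. Consequently (9) equals its value under $\mathbb P_0$ plus
$$\sum_{k\ge1}\delta^ku_k(z)+\frac N{g_c}\,\mathbb E(\ell_s\Gamma;\,C_s=c)\,\psi(z).\tag{10}$$
The sum is finite, and each $u_k$ is smooth and vanishes outside the support of $\chi$. Neither the $u_k$ nor the coefficient of $\psi$ depends on $n$ or $\theta$.

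By (4), this applies to $\lambda$, $f$ and $g$. Taking $\Gamma=\mathbf 1_{\{X_0=X_j=Z_s\}}$, it also applies to the diagonal densities. All these functions are therefore continuous and converge uniformly to those of $\mathbb P_0$, so the law lies in $\mathcal N_\alpha$. For $f$, the coefficients of $\psi$ add up to $1$ by the definition of $g_c$. This gives $f=\bar f+\psi$, with $\bar f$ as stated.

If $\|\psi\|_{C^\gamma}$ is bounded, then (10) bounds $\|f\|_{C^\gamma}$ and $\|\lambda\|_{C^\gamma}$, since $\psi$ vanishes on a fixed neighbourhood of the cell boundaries. Both functions are bounded away from zero on $J'$. The bounds for $\mu=f/\lambda$ and $\nu=\mu\circ F^{-1}$ follow.

*Information.* Observe all inputs with times $1,\dots,n+m$, together with the cells of their neighbours. By (8), the information about $\theta_i$ is
$$(n+m)\sum_a\mathbb E\Big[\mathbf 1_{\{C_{0,a}=c\}}\frac{N^2\ell_{0,a}^2}{g_c^2}\int_{I_c}\frac{\varphi_i^2}{q_{0,a}}\Big]\le(n+m)\,\frac{\|\varphi_i\|_2^2}{g_c}\,\frac N{\inf q_s}.$$
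An application of (7) finishes the proof. □

We use the van Trees inequality in the following form (Gill and Levit [7]). Suppose a real parameter has a compactly supported $C^1$ prior density with Fisher information $I'$, and the information about the parameter is at most $I$. Then every estimator has Bayes quadratic risk at least $(I+I')^{-1}$.

Below, $\zeta$ denotes a symmetric variable with such a prior density, variance $1$, and $I'\le1+\varepsilon$. It is obtained by smoothly truncating and rescaling a normal law.

The first consequence is that the bandwidth condition in Theorem 3.1 is sharp. For larger bandwidths, no statistic is uniformly more concentrated around $\mathbb E\widehat f_n(x)=K_h*f(x)$ than the kernel estimator is.

**THEOREM 4.4.** *Let $\mathbb P_0$ satisfy **(F)**, let $K$ be a kernel, and let $0<x<1$ and $\alpha,\gamma>0$. If $\liminf nh^{2\gamma+1}>0$, then*
$$\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathbb P\in\mathcal N_\alpha,\ \|\mu\|_{C^\gamma}\le R}\ nh\,\mathbb E\big(T_n-K_h*f(x)\big)^2\ \ge\ g_0(x)\int K^2,$$
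*where the infimum is over all statistics.*

*Proof.* Choose $N$ large with $x$ interior to a cell, and let $J_N$ be a compact neighbourhood of $x$ in the interior of that cell. Take $\phi\in C_c^\infty$ with $\int\phi=0$ and $\|\phi\|_2=1$. Apply Lemma 4.3 to
$$\psi(y)=\theta h^{-1/2}\phi\Big(\frac{x-y}h\Big),\qquad\theta=An^{-1/2}\zeta,$$
where $A>0$ is a constant. Here $\|\psi\|_\infty\to0$ and $\|\psi\|_{C^\gamma}=O((nh^{2\gamma+1})^{-1/2})=O(1)$.

The target is a known constant plus $\theta h^{-1/2}\int K\phi$. By the van Trees inequality, the left side in the theorem is at least
$$\frac{(\int K\phi)^2}{(1+\varepsilon)\big(g_0(x)^{-1}+A^{-2}\big)}.$$
Let $A\to\infty$ and $\varepsilon\to0$. Test functions with integral zero are dense in $L^2(\mathbb R)$, so we may also let $\phi\to K/\|K\|_2$. □

## 5 The minimax risk

We turn to the estimation of $f$ itself. Fix an integer $\beta\ge1$ and $Q>0$. Let $\mathcal S_\alpha$ consist of the laws in $\mathcal N_\alpha$ for which $f$ belongs to the Sobolev space $H^\beta(J')$ and
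$$\int_{J'}\big((f-f_0)^{(\beta)}\big)^2\le Q.$$
Let $\mathcal S_\alpha(\gamma,R)$ be the subset on which $\|\nu\|_{C^\gamma}\le R$, and let $\mathcal S_\alpha^0$ be the subset with the copula of $\mathbb P_0$. For a set of laws $\mathcal P$, put
$$\mathcal R_n(\mathcal P)=n^{2\beta/(2\beta+1)}\inf_{T_n}\sup_{\mathbb P\in\mathcal P}\mathbb E\int_J(T_n-f)^2.$$
Define $\mathcal R_n^{\rm lin}$ by restricting the infimum to *linear* estimators $T_n(x)=\sum_jk_{n,j}(x,X_j)$, with bounded measurable $k_{n,j}$. These include kernel, histogram, series and recursive estimators with deterministic tuning.

For $V>0$, define Pinsker's constant and the corresponding bandwidth by
$$\Pi(V)=\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\Big(\frac{\beta V}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}},\qquad h^{2\beta+1}=\frac{\beta V}{\pi(\beta+1)(2\beta+1)Qn}.\tag{11}$$
They satisfy
$$\Pi(V)\,n^{-2\beta/(2\beta+1)}=(2\beta+1)Qh^{2\beta}=\frac{\beta V}{\pi(\beta+1)nh}.\tag{12}$$
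We write $\Pi_g=\Pi(\int_Jg_0)$ and $\Pi_v=\Pi(\int_Jv_0)$.

**LEMMA 5.1.** *We have $\lim_{\alpha\to0}\limsup_n\mathcal R_n^{\rm lin}(\mathcal S_\alpha)\le\Pi_g$. If $\gamma>\beta$, then also*
$$\lim_{\alpha\to0}\ \sup_R\ \limsup_n\ \mathcal R_n(\mathcal S_\alpha(\gamma,R))\le\Pi_v.$$

*Proof.* Let $\mathcal F$ denote the Fourier transform. For each $\varepsilon>0$ there is a kernel whose moments of orders $1,\dots,\beta$ vanish and for which
$$|1-\mathcal FK(t)|\le(1+\varepsilon)|t|^\beta,\qquad\int K^2\le\frac{(1+\varepsilon)\,2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$
To construct it, take $\mathcal FK_1\in C_c^\infty$ even, equal to $1$ near $0$, lying between $(1-|t|^\beta)_+$ and $1$, and close to the former in $L^2$. Cut $K_1$ off outside a large interval. Restore its moments of orders $0,\dots,\beta$ by adding a polynomial of degree at most $\beta$ on $[-1,1]$. The total change $\Delta$ has arbitrarily small $\|\Delta\|_2$ and $\int|y|^\beta|\Delta|$, and it satisfies $|\mathcal F\Delta(t)|\le|t|^\beta\int|y|^\beta|\Delta|$.

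Extend $u=f-f_0$ beyond $J'$ by its Taylor polynomials of degree $\beta-1$. Then $K_h*u-u$ has compact support, and its Fourier transform has modulus $|1-\mathcal FK(ht)|\,|t|^{-\beta}\,|\mathcal Fu^{(\beta)}(t)|$. Also $K_h*f_0-f_0=O(h^{\beta+1})$ on $J$. By Plancherel's identity, uniformly on $\mathcal S_\alpha$,
$$\int_J(K_h*f-f)^2\le\big((1+\varepsilon)^2+o(1)\big)Qh^{2\beta}.$$
Choose $h$ by (11) with $V=\int_Jg_0+\alpha$. By (2), the integrated variance of $\widehat f_n$ is at most $(1+\varepsilon+o(1))\,2\beta Qh^{2\beta}$. The first claim follows from (12).

On $\mathcal S_\alpha$, the Sobolev embedding bounds $\|F\|_{C^{\beta+1/2}}$. Hence $\mu=\nu\circ F$ is bounded in $C^{\gamma'}$ on $\mathcal S_\alpha(\gamma,R)$, where $\gamma'=\min(\gamma,\beta+\frac12)>\beta$. Since $nh^{2\gamma'+1}\to0$, Theorem 3.1 applies with $\gamma'$. We repeat the preceding calculation for $\widetilde f_n$, using (6) and $v\le v_0+O(\alpha)$. □

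**LEMMA 5.2.** *For every $\alpha>0$ the following hold.*

*(a) If $\gamma>0$ and $R\ge\|\nu_0\|_{C^\gamma}$, then $\liminf_n\mathcal R_n(\mathcal S_\alpha^0\cap\mathcal S_\alpha(\gamma,R))\ge\Pi_v$.*

*(b) If $0<\gamma\le\beta$, then $\lim_{R\to\infty}\liminf_n\mathcal R_n(\mathcal S_\alpha(\gamma,R))\ge\Pi_g$.*

*(c) $\liminf_n\mathcal R_n^{\rm lin}(\mathcal S_\alpha^0)\ge\Pi_g$.*

*Proof.* We use the family of Lemma 4.1 for (a) and (c), and that of Lemma 4.3 for (b). In both, the density is $\bar f+\psi$, where $\bar f=f_0$ in the first. Let $u=v_0$ in (a) and $u=g_0$ otherwise, and define $h$ by (11) with $V=\int_Ju$. Fix $\varepsilon\in(0,1)$ and a large $N$. Let $u_c=N\int_{I_c}u$, which is a value taken by $u$ on $I_c$.

*The prior.* Choose $\omega\in C_c^\infty(0,1-\varepsilon/2)$ with $\sum_{j\in\mathbb Z}\omega^2(t+j(1-\varepsilon))=1$. Let $e_1,e_2,\dots$ be the products of $\omega$ with the nonconstant orthonormal sines and cosines of period $1-\varepsilon$, in order of frequency. They are orthonormal in $L^2(0,1)$. Take $\omega_1\in C_c^\infty(1-\varepsilon/2,1)$ with integral one, and put $\phi_k=e_k-\omega_1\int e_k$. Then $\int\phi_k=0$ and $\int\phi_ke_l=\mathbf 1_{\{k=l\}}$. As $k\to\infty$,
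$$1\le\|\phi_k\|_2\to1,\qquad\|\phi_k^{(\beta)}\|_2\sim\Big(\frac{\pi k}{1-\varepsilon}\Big)^\beta.$$

Let $J_N$ consist of the closed intervals of length $(1-\varepsilon)/N$ centered in the cells $I_1,\dots,I_N$. Fix a large integer $\kappa$ and put $w=\pi\kappa h$. In each component of $J_N$, place $\lfloor(1-\varepsilon)/(Nw)\rfloor$ nonoverlapping intervals $[y,y+w]$.

For such an interval in $I_c$ and $1\le k<\kappa$, write $i=(y,k)$. Let $\varphi_i=w^{-1/2}\phi_k((\cdot-y)/w)$, and rescale $e_k$ to $e_i$ in the same way. With independent copies $\zeta_i$ of $\zeta$, take
$$\theta_i=\tau_i\zeta_i,\qquad\tau_i^2=(1-\varepsilon)^{2\beta}\,\frac{u_c}n\big((\kappa/k)^\beta-1\big).$$
Then $\|\psi^{(j)}\|_\infty=O(h^{\beta-j})$ for $0\le j\le\beta$. So $\psi$ is a perturbation, and $\|\psi\|_{C^\gamma}$ is bounded for $\gamma\le\beta$. In case (b), Lemma 4.3 gives $\|\nu\|_{C^\gamma}\le R$ for some $R$ independent of $n$.

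*The Sobolev constraint.* We have
$$\mathbb E\|\psi^{(\beta)}\|_2^2\le\frac{(1-\varepsilon)^{2\beta+1}V}{nw^{2\beta+1}}\sum_{k<\kappa}\big((\kappa/k)^\beta-1\big)\|\phi_k^{(\beta)}\|_2^2 .$$
The right side does not depend on $n$, and by (11) it tends to $(1-\varepsilon)Q$ as $\kappa\to\infty$. Take $\kappa$ so large that it is less than $Q$.

The variable $\|\psi^{(\beta)}\|_2^2$ is a sum of $O(1/h)$ independent terms, each bounded by $O(h)$, so its variance tends to zero. Moreover, $(\bar f-f_0)^{(\beta)}\to0$ uniformly. Hence the set $\Omega_n$ of those $\theta$ whose law belongs to the class in question has prior probability tending to one.

*The risk.* Given an estimator $T_n$, put $\widehat\theta_i=\int(T_n-\bar f)e_i$. By Bessel's inequality, its maximal risk is at least
$$\sum_i\mathbb E\big[(\widehat\theta_i-\theta_i)^2;\,\Omega_n\big].\tag{13}$$

In (a) and (b), truncate $\widehat\theta_i$ to the range of $\theta_i$. This does not increase (13), and the total squared error becomes $O((nh)^{-1})$ surely. We may thus remove $\Omega_n$ at a cost $o((nh)^{-1})$. Apply the van Trees inequality to $\theta_i$, conditionally on the other coordinates. The $i$th term is at least
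$$\frac1{(1+\varepsilon)\big(n\|\phi_k\|_2^2/u_c+\tau_i^{-2}\big)}\ \ge\ \frac{(1-\varepsilon)^{2\beta}}{1+\varepsilon}\,\frac{u_c}n\,\frac{1-(k/\kappa)^\beta}{\|\phi_k\|_2^2}.\tag{14}$$

In (c) we do not truncate. The bias $\Delta_i(\theta)$ of $\widehat\theta_i$ is affine in $\theta$, with slope $\sigma-1$ in $\theta_i$, in the notation of Lemma 4.2. Under the prior,
$$\mathbb E\Delta_i^2\ge(1-\sigma)^2\tau_i^2,\qquad\mathbb E\Delta_i^4=O\big((\mathbb E\Delta_i^2)^2\big),$$
with a constant depending only on $\zeta$. By Cauchy–Schwarz, $\mathbb E(\Delta_i^2;\Omega_n)\ge(1-o(1))\,\mathbb E\Delta_i^2$, uniformly in $i$ and $T_n$. Together with Lemma 4.2, this bounds the $i$th term of (13) from below by
$$(1-o(1))\Big[(1-\sigma)^2\tau_i^2+\frac{\sigma^2u_c}{(1+\varepsilon)n\|\phi_k\|_2^2}\Big].$$
The minimum of the bracket over $\sigma$ is at least the left side of (14).

In all three cases, summation shows that the maximal risk is at least
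$$(1-o(1))\,\frac{(1-\varepsilon)^{2\beta+1}}{1+\varepsilon}\,\frac V{\pi nh}\cdot\frac1\kappa\sum_{k<\kappa}\frac{1-(k/\kappa)^\beta}{\|\phi_k\|_2^2}.$$
The last factor tends to $\beta/(\beta+1)$ as $\kappa\to\infty$. Letting $\varepsilon\to0$ and using (12) completes the proof. □

We can now state the main result. In it, $\lim_n$ may be read as either $\liminf_n$ or $\limsup_n$.

**THEOREM 5.3.** *Let $\mathbb P_0$ satisfy **(F)**, let $\beta\ge1$ be an integer, and let $Q,\gamma>0$. Then*
$$\lim_{\alpha\to0}\ \lim_{R\to\infty}\ \lim_n\ \mathcal R_n\big(\mathcal S_\alpha(\gamma,R)\big)=\begin{cases}\Pi\big(\int_Jg_0\big)&\text{if }\gamma\le\beta,\\[1mm]\Pi\big(\int_Jv_0\big)&\text{if }\gamma>\beta.\end{cases}$$
*When the copula is known,*
$$\lim_{\alpha\to0}\lim_n\mathcal R_n(\mathcal S_\alpha^0)=\Pi\Big(\int_Jv_0\Big),\qquad\lim_{\alpha\to0}\lim_n\mathcal R_n^{\rm lin}(\mathcal S_\alpha^0)=\Pi\Big(\int_Jg_0\Big).$$

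*Proof.* For small $\alpha$, the intervals $F(J')$ lie in a fixed compact subset of $(0,1)$, on which $\nu_0$ is smooth. Hence $\mathcal S_\alpha^0\subset\mathcal S_\alpha(\beta+1,R)$ for some $R$. All the upper bounds now follow from Lemma 5.1, and the lower bounds from Lemma 5.2. □

The risk in (12) depends on $V$ and $n$ only through $V/n$. So when the copula is known, or when $\gamma>\beta$, the best linear estimator asymptotically needs $\int_Jg_0/\int_Jv_0$ times as many observations as the best estimator. This factor exceeds one for every moving minimum satisfying **(F)**. By (1) and (5), its supremum over the rank filters with a given $m$ is exactly $(m+2)^2/(4(m+1))$, which is unbounded in $m$. The constant for $\gamma=\beta$ and a fixed radius $R$ is not determined here.
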